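# Optimal Exact Penalty Parameter for $s$-difference Regularization without Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the exact penalty parameter of an $s$-difference regularization $R(X)-R(X^s)$ must be if it is to have no spurious local minimizers. We normalize the penalty to be 1-Lipschitz in the nuclear norm. We require every matrix of rank at most $s$ to be the only local minimizer consistent with its noiseless measurements, whenever these satisfy the null space property of order $s+d$, $d\ge1$. First, for $N\times N$ matrices with $N\ge s^3/d^2$, we show that the optimal threshold for exactness over all 1-Lipschitz losses is $\exp\big((\pi/\sqrt8+o(1))\sqrt{s/d}\big)$ as $s/d\to\infty$. The lower bound holds for every penalty, and an arctangent penalty attains it. Next, we give a penalty with a closed-form proximal operator and the constant $\sqrt2$ in place of $\pi/\sqrt8$. With this penalty and a small enough weight, forward-backward splitting recovers a matrix of rank exactly $s$ from such measurements, from any starting point. We also show that the threshold for sparse vectors is only of order $1+s/d$.

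**Index Terms.** Rank constraint, exact penalty, null space property, truncated function, forward-backward splitting.

## I. Introduction

### A. Background

Many recovery problems in signal processing and machine learning take the form
$$\min_X\ \phi(X)\quad\text{subject to}\quad \operatorname{rank}X\le s, \tag{1}$$
or the analogous form for $s$-sparse vectors. Extending Gotoh, Takeda and Tono [2], Sun et al. [1] replace the constraint by an $s$-difference penalty:
$$\min_X\ F(X)=\phi(X)+\rho P(X),\qquad P(X)=R(X)-R(X^s). \tag{2}$$
Here $X^s$ is a best approximation of rank, or sparsity, at most $s$. For vectors they prove that (2) is exact for an $L$-Lipschitz loss when $\rho>L/\eta$, where $\eta$ is a growth constant of $P$. They compute several proximal operators, study the convergence of forward-backward splitting (FBS) to stationary points, and propose the same scheme for matrices.

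The $\ell_1$ and nuclear norms give the trimmed lasso [3] and the truncated nuclear norm [4]. Exact penalty theorems for the latter and its variants appear in [5], [6]. Recovery guarantees for truncated penalties in [7]–[9] concern global minimizers, points of small objective value, or local optimality of the true signal. Other local minimizers are controlled in [10] for random designs, and in [11] for a quadratic envelope under a restricted lower isometry bound. For factored low-rank models, McRae and Zhang [12] find sharp restricted isometry thresholds and show that spurious local minimizers can occur where convex recovery succeeds. Optimality within a whole class of penalties has been studied for convex penalties [13], and lower bounds are known for separable ones [14].

The freedom to choose $R$ in [1] raises a further question. Consider noiseless recovery,
$$\min_X\ P(X)\quad\text{subject to}\quad A(X)=A(X_0). \tag{3}$$
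Can $R$ be chosen so that (3) has no spurious local minimizer under nearly the condition that convex recovery needs? If so, how large must the exact penalty parameter in (2) be?

### B. Contributions

Nuclear norm minimization recovers all matrices of rank at most $s$ exactly when $A$ has the null space property of order $s$ (see [15]). We allow $d\ge1$ extra orders. Let $D_{\rm mat}$ and $D_{\rm vec}$ be the optimal exact penalty thresholds, defined in Section II, among 1-Lipschitz penalties that have no spurious local minimizers under this condition. We prove
$$\log D_{\rm mat}=\Big(\frac{\pi}{\sqrt8}+o(1)\Big)\sqrt{\frac sd},\qquad \frac12\Big(1+\frac s{2d}\Big)\le D_{\rm vec}\le e\Big(1+\frac s{2d}\Big). \tag{4}$$
The first statement holds for $N\times N$ matrices with $N\ge s^3/d^2$, as $s/d\to\infty$. The second holds in $\mathbb R^N$ for $N>2(s+d)$.

Uniform guarantees for $\ell_1$ minimization pass to the nuclear norm without loss [15]. In contrast, (4) shows a superpolynomial gap between sparsity and rank for exact penalties. We are not aware of an earlier lower bound on $D_{\rm mat}$ or $D_{\rm vec}$, or of an earlier proof that they are finite for $d=1$.

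The upper bound for matrices rests on a trace inequality for low-rank perturbations (Lemma 1). The same inequality gives a simpler penalty with a closed-form proximal operator.

### C. Outline and notation

Section II states the main theorems. Section III gives the trace inequality and the closed-form penalty, and Section IV treats FBS. Section V covers vectors and other penalties, and Section VI concludes.

Matrices are real and $N\times N$, with singular values $\sigma_1\ge\dots\ge\sigma_N$ and nuclear norm $\|\cdot\|_*$. We write
$$t_j(X)=\sum_{i>j}\sigma_i(X),\qquad \Delta_k(H)=t_k(H)-\sum_{i\le k}\sigma_i(H).$$
A linear map $A$ satisfies NSP$(k)$, the null space property of order $k$, if $\Delta_k(H)>0$ for all nonzero $H\in\ker A$. Unless stated otherwise,
$$s,d\ge1,\qquad k=s+d,\qquad m_j=s+2d-j,\qquad N>2k.$$
For $N\le2k$, NSP$(k)$ would force $A$ to be injective. We use Mirsky's inequalities [16]:
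$$\|\sigma(X)-\sigma(Y)\|_1\le\|X-Y\|_*,\qquad \|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F. \tag{5}$$

For locally Lipschitz $P$, $\partial P$ is the Clarke subdifferential. We use the following standard facts [17].

- $\partial P(X)$ is the convex hull of the limits of gradients at points tending to $X$. These points may be required to avoid any given null set.
- The graph of $\partial P$ is closed.
- Along a Lipschitz curve $X(v)$, for almost every $v$, the derivative of $P(X(v))$ equals $\langle\Xi,X'(v)\rangle$ for some $\Xi\in\partial P(X(v))$.

A feasible $X$ is *stationary* for (3) if some $\Xi\in\partial P(X)$ is orthogonal to $\ker A$. Local minimizers are stationary.

## II. Penalty parameter for the rank-$s$ problem

We use the matrix form of the penalty class of [1].

**Property 1.** The functions $R$ and $P(X)=R(X)-R(X^s)$ are nonnegative, and

(a) $R$ is even;

(b) $P(X)=0$ if and only if $\operatorname{rank}X\le s$;

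(c) $P$ is a difference of two finite convex functions.

Any even $P\ge0$ with (b) and (c) belongs to this class, with $R=P$. We call $P\ge0$ *normalized* if it satisfies (b) and is 1-Lipschitz for $\|\cdot\|_*$. Then $P\le t_s$, and we set
$$\rho^*(P)=\sup_{\operatorname{rank}X>s}\frac{t_s(X)}{P(X)}\in[1,\infty].$$
The usual exact penalty argument [17], [1] identifies this number. Lipschitz constants below refer to $\|\cdot\|_*$.

**Proposition 1.** *Let $P$ be normalized and $L,\rho>0$. If $\rho>L\rho^*(P)$, then (1) and (2) have the same minimizers for every $L$-Lipschitz $\phi$. If $\rho<L\rho^*(P)$, this fails for some convex $L$-Lipschitz $\phi$.*

*Proof.* In the first case, $F(X^s)\le\phi(X)+Lt_s(X)<F(X)$ whenever $\operatorname{rank}X>s$. In the second, choose $Y$ with $\rho P(Y)<Lt_s(Y)$ and take $\phi(X)=L\|X-Y\|_*$. By (5), $F(Y)<Lt_s(Y)\le F(X)$ for every $X$ of rank at most $s$. ∎

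**Definition 1.** $P$ is *$k$-benign* if $X_0$ is the only local minimizer of (3), for every $A$ with NSP$(k)$ and every $X_0$ of rank at most $s$. The number $D_{\rm mat}=D_{\rm mat}(s,d,N)$ is the infimum of $\rho^*(P)$ over normalized $(s+d)$-benign penalties with Property 1.

**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that, if $s\ge Cd$ and $N\ge s^3/d^2$, every normalized $(s+d)$-benign penalty satisfies*
$$\log\rho^*(P)\ge\Big(\frac\pi{\sqrt8}-\varepsilon\Big)\sqrt{\frac sd}.$$

See Appendix A for the proof. The penalty need not be a function of the singular values, and it need not satisfy (a) or (c).

**Theorem 2.** *Let $s\ge2d$ and $0<\varepsilon\le1$. There is a normalized penalty with Property 1 such that*
$$\log\rho^*(P)\le(1+\varepsilon^2)\frac\pi{\sqrt8}\sqrt{\frac sd}+\frac4\varepsilon\Big(1+\log\sqrt{\frac s{2d}}\Big), \tag{6}$$
*and $X_0$ is the only stationary point of (3) whenever $A$ satisfies NSP$(s+d)$ and $\operatorname{rank}X_0\le s$.*

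See Appendix B for the construction and the proof. Taking $\varepsilon=(d/s)^{1/6}$ in (6) and using Theorem 1 gives the first part of (4).

*Remark 1.* The lower bound is a worst-case statement. As in [13], [18], it uses operators with one-dimensional kernels, so it makes no claim about a particular random ensemble.

## III. Weighted penalties and their proximal operator

### A. A trace inequality

For $\tau>0$, put $\psi_\tau(g)=\min\{g,2\tau-g\}$ and $\Psi_\tau(H)=\sum_i\psi_\tau(\sigma_i(H))$. Bounding $\psi_\tau(g)$ by $2\tau-g$ on the first $r$ singular values and by $g$ on the others gives
$$\Delta_r(H)\ge\Psi_\tau(H)-2r\tau,\quad\text{with equality if }\tau=\sigma_r(H). \tag{7}$$
Suppose that $\operatorname{rank}(X-H)\le s$, $\Delta_k(H)>0$ and $\tau=\sigma_k(H)$. Since $\psi_\tau\le\tau$ and $\sigma_{i+s}(H)\le\sigma_i(X)$, we have $2k\tau<\Psi_\tau(H)\le(s+j)\tau+t_j(X)$. Thus
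$$t_j(X)>m_j\tau,\qquad 0\le j\le s. \tag{8}$$

**Lemma 1.** *Let $X=\operatorname{diag}(x_1,\dots,x_N)$ with all $x_i>0$, and let $\operatorname{rank}(X-H)\le s$. For all $\tau>0$ and $0\le j\le N$,*
$$\sum_{i>j}H_{ii}\ \ge\ \Psi_\tau(H)-2s\tau-\tau^2\sum_{i\le j}\frac1{x_i}. \tag{9}$$

*Proof.* By scaling, let $\tau=1$. We start from an observation that follows the use of (5) in [15]. If $M+Z$ is symmetric positive semidefinite and $\operatorname{rank}Z\le r$, then
$$\operatorname{tr}M\ge\|M+Z\|_*-\|Z\|_*\ge\sum_i\big(|\sigma_i(M)-\sigma_i(Z)|-\sigma_i(Z)\big)\ge\Delta_r(M). \tag{10}$$

For each $i\le j$ we construct a $3\times3$ orthogonal matrix $O_i$ with diagonal $(0,0,\varepsilon_i)$, such that $O_i\operatorname{diag}(x_i,1,1)$ differs from a positive definite matrix by a matrix of rank at most one.

If $x_i\le1$, let $O_i$ exchange the first two coordinates. Then $O_i-I$ has rank one and $\varepsilon_i=1\le1/x_i$.

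If $x=x_i>1$, take any $\varepsilon=\varepsilon_i\in(1/x,1)$, and put $g=\sqrt{1-\varepsilon^2}$, $v=(1,-1,0)^T$ and
$$O_i=\begin{pmatrix}0&-\varepsilon&g\\1&0&0\\0&g&\varepsilon\end{pmatrix}.$$
For every real $n$,
$$O_i\operatorname{diag}(x,1,1)+v\,(n,\ x+\varepsilon-n,\ -g)=\begin{pmatrix}0&x&0\\x&-x-\varepsilon&g\\0&g&\varepsilon\end{pmatrix}+nvv^T.$$
On $v^\perp=\{(y,y,z)\}$ the right side has quadratic form $(x-\varepsilon)y^2+2gyz+\varepsilon z^2$, with determinant $\varepsilon x-1>0$. Hence the right side is positive definite for large $n$.

Now add two coordinates for each $i\le j$, and set $\hat X=X\oplus I_{2j}$ and $\hat H=H\oplus I_{2j}$. Let $O$ act as $O_i$ on coordinate $i$ and its two new coordinates, and as the identity elsewhere. Then $O\hat X$ is within rank $j$ of a positive definite matrix, so $O\hat H$ is within rank $s+j$ of it. By (10) and (7),
$$\sum_{i>j}H_{ii}+\sum_{i\le j}\varepsilon_i=\operatorname{tr}(O\hat H)\ge\Psi_1(\hat H)-2(s+j)=\Psi_1(H)-2s.$$
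Let $\varepsilon_i\downarrow1/x_i$ for those $i$ with $x_i>1$. ∎

Call $w$ a *weight* if $0\le w_1\le\dots\le w_N\le1$. For a nonempty set $\mathcal W$ of weights, let
$$P(X)=\inf_{w\in\mathcal W}\langle w,\sigma(X)\rangle. \tag{11}$$
This function is even and, by (5), 1-Lipschitz. It satisfies Property 1(c), because $\|X\|_*-P(X)$ is a supremum of nonnegative combinations of Ky Fan norms.

**Proposition 2.** *Let $P$ have the form (11), and let $\eta>0$. Suppose that at each $X$ with distinct positive singular values the infimum is attained at some $\lambda w$, where $\lambda\ge\eta$ and $w$ is a weight. Suppose also that, for some $0\le j\le s$, we have $w_i=1$ for all $i>j$ and*
$$t_j(X)\sum_{i\le j}\frac{1-w_i}{\sigma_i(X)}\le2d\,m_j. \tag{12}$$
*Then, whenever $\operatorname{rank}X_0\le s$ and $\Delta_k(X-X_0)>0$,*
$$\langle\Xi,X-X_0\rangle\ge\eta\,\Delta_k(X-X_0)\quad\text{for all }\Xi\in\partial P(X). \tag{13}$$
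*In particular, under NSP$(k)$, $X_0$ is the only stationary point of (3).*

*Proof.* Since $\Delta_k$ is continuous, it suffices to prove (13) for $\Xi=\nabla P(X)$ at differentiability points with distinct positive singular values. By orthogonal invariance, take $X=\operatorname{diag}\sigma(X)$. The function $\lambda\langle w,\sigma(\cdot)\rangle$ is smooth near $X$ and touches $P$ from above at $X$. Thus $\nabla P(X)=\lambda\operatorname{diag}w$.

Put $H=X-X_0$ and $\tau=\sigma_k(H)$. Average (9) over the cutoffs $l=0,\dots,j$ with coefficients $w_{l+1}-w_l$, where $w_0=0$. Using (7), then (8) and (12), we obtain
$$\sum_iw_iH_{ii}\ge\Delta_k(H)+2d\tau-\tau^2\sum_{i\le j}\frac{1-w_i}{\sigma_i(X)}\ge\Delta_k(H).$$
This proves (13). If $X\ne X_0$ is feasible, then $X-X_0$ is a nonzero element of $\ker A$, and (13) excludes stationarity. ∎

### B. Closed-form solution of the proximal operator

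Consider the following minimum of rescaled truncated nuclear norms:
$$P_c(X)=\min_{0\le j\le s}c_jt_j(X),\qquad c_s=1,\qquad c_j=(1+\kappa_j)c_{j-1}. \tag{14}$$
For matrices we choose $\kappa_j=(2dm_j)^{-1/2}+2/m_j$, $1\le j\le s$.

**Proposition 3.** *$P_c$ is normalized, has Property 1, and satisfies (13) with $\eta=c_0$. It is therefore $(s+d)$-benign, and*
$$\rho^*(P_c)\le(1+s/d)^2\,e^{\sqrt{2s/d}}.$$

See Appendix C for the proof. The proximal operator of $P_c$ selects one of $s+1$ partial soft thresholdings of the kind used in [1], [19].

**Proposition 4.** *Let $\lambda>0$, and let $Y=U\operatorname{diag}(y)V^T$ be a singular value decomposition with $y=\sigma(Y)$. For $0\le j\le s$, put $z^{(j)}_i=y_i$ for $i\le j$ and $z^{(j)}_i=(y_i-\lambda c_j)_+$ for $i>j$. If $j$ minimizes*
$$E_j=\tfrac12\|z^{(j)}-y\|_2^2+\lambda c_j\sum_{i>j}z^{(j)}_i,$$
*then $U\operatorname{diag}(z^{(j)})V^T\in\operatorname{prox}_{\lambda P_c}(Y)$.*

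*Proof.* By (5) and scalar soft thresholding, $\frac12\|X-Y\|_F^2+\lambda c_jt_j(X)\ge E_j$. The stated matrix attains equality, since $z^{(j)}$ is nonincreasing. Now minimize over $j$. ∎

## IV. Convergence analysis

Let $\phi(X)=\frac12\|A(X-X_0)\|_2^2$ and $F=\phi+\rho P_c$. The FBS iteration is
$$X^{[l+1]}\in\operatorname{prox}_{\beta\rho P_c}\big(X^{[l]}-\beta\nabla\phi(X^{[l]})\big),\qquad0<\beta<1/\|A\|^2.$$

**Theorem 3.** *Let $A$ satisfy NSP$(s+d)$ and let $\operatorname{rank}X_0=s$. There is $\rho_0>0$, depending on $A$, $X_0$ and $d$, such that for $0<\rho<\rho_0$:*

1) *$X_0$ is the only point with $0\in\nabla\phi(X)+\rho\,\partial P_c(X)$;*
2) *FBS converges to $X_0$ from every starting point.*

*Proof.* 1) The closed cone $\{\Delta_k\le0\}$ meets $\ker A$ only at zero. So $\|A(H)\|_2^2\ge\nu\|H\|_*^2$ on this cone, for some $\nu>0$.

If $X=X_0+H$ is stationary, then $\|A(H)\|_2^2=-\rho\langle\Xi,H\rangle$ for some $\Xi\in\partial P_c(X)$. By (13), $\Delta_k(H)\le0$. Hence
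$$\nu\|H\|_*^2\le-\rho\langle\Xi,H\rangle\le\rho\|H\|_*, \tag{15}$$
and $\|H\|_*\le\rho/\nu$.

Near $X_0$ we have $P_c=t_s=\|\cdot\|_*-\sum_{i\le s}\sigma_i$. The last sum is smooth there, because $\sigma_s(X_0)>\sigma_{s+1}(X_0)$. So there is $C$, independent of $\rho$, such that for small $\rho$,
$$0=P_c(X_0)\ge P_c(X)-\langle\Xi,H\rangle-C\|H\|_*^2.$$
With (15), this gives $\nu\|H\|_*^2\le\rho C\|H\|_*^2$. Thus $H=0$ once $\rho C<\nu$. The point $X_0$ itself is stationary, since it minimizes $F$.

2) The positively homogeneous function $\|A(X)\|_2+t_s(X)$ vanishes only at zero, and $P_c\ge c_0t_s$. Hence $F$ is coercive. The standard descent inequality, as in [1], is
$$F(X^{[l+1]})\le F(X^{[l]})-\tfrac12\big(\beta^{-1}-\|A\|^2\big)\|X^{[l+1]}-X^{[l]}\|_F^2.$$
It shows that the iterates are bounded and their differences tend to zero. Moreover,
$$\beta^{-1}(X^{[l]}-X^{[l+1]})-\nabla\phi(X^{[l]})\in\rho\,\partial P_c(X^{[l+1]}).$$
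So every cluster point is stationary, and it equals $X_0$ by 1). ∎

*Remark 2.* Theorem 3 concerns small $\rho$ and consistent data. We do not claim that (2) has no spurious local minimizers for large $\rho$. For the trimmed lasso it has many [9].

## V. Extensions

### A. Sparse vectors

For $x\in\mathbb R^N$, let $\sigma(x)$ list the moduli of the entries in decreasing order. Replace rank by $\|\cdot\|_0$ and the nuclear norm by $\|\cdot\|_1$. Definition 1 then defines $D_{\rm vec}$.

**Theorem 4.** *For $s,d\ge1$ and $N>2(s+d)$,*
$$\frac{s+2d}{4d}\le D_{\rm vec}\le e\,\frac{s+2d}{2d}.$$
*The upper bound is achieved by (14) with $\kappa_j=1/m_j+1/m_0$.*

See Appendix D for the proof.

The gap between vectors and matrices comes from the last term of (9). Let $X=\operatorname{diag}(\alpha,0)$ with $\alpha\ge1$, and let $H$ be a $2\times2$ reflection with diagonal $(1/\alpha,-1/\alpha)$. Then $X-H$ has rank one and both singular values of $H$ equal one, yet $H_{22}<0$ however large $\alpha$ is. For vectors, the corresponding loss vanishes once the large entry reaches twice the level $\tau$.

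### B. Comparing with other regularizations

The proof of the lower bound in Theorem 4 also applies to diagonal matrices. Thus the truncated nuclear norm $t_s$, which has $\rho^*=1$, is not $(s+d)$-benign for $d<s/2$. With $d=0$, the same proof shows that no normalized penalty with finite $\rho^*$ is $s$-benign. One extra order is therefore necessary, and by Proposition 3 it is sufficient.

The proof of Theorem 1 uses only local Lipschitz continuity and the bounds $t_s/\rho^*\le P\le t_s$. Take $d=1$, $N=s^3$ and $s$ large. Then every locally Lipschitz penalty within a fixed power of $N$ of $t_s$ has a spurious local minimizer for some $A$ with NSP$(s+1)$. This covers the $s$-difference of $\|X\|_*-a\|X\|_F$ for fixed $0<a<1$. It also covers the distance to the matrices of rank at most $s$ in any Schatten norm.

## VI. Conclusion

An $s$-difference penalty can be exact and still avoid spurious local minimizers in noiseless recovery under the null space property of order $s+1$. The optimal exact penalty threshold is then linear in $s$ for vectors. For matrices with $N\ge s^3$, it is $\exp((\pi/\sqrt8+o(1))\sqrt s)$. Our upper bounds hold for all $N>2(s+d)$, but the optimal matrix threshold for $N<s^3/d^2$ is not determined here.

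## Appendix A. Proof of Theorem 1

**Lemma 2.** *Let $P$ be normalized and $k$-benign, with $\rho^*(P)<\infty$. If $\operatorname{rank}X_0\le s$ and $\Delta_k(H)>0$, then $g(t)=P(X_0+tH)$ is nondecreasing on $[0,\infty)$. Consequently,*
$$\langle\Xi,H\rangle\ge0\quad\text{if }\ \Xi\in\partial P(X),\ \operatorname{rank}(X-H)\le s,\ \Delta_k(H)>0. \tag{A.1}$$

*Proof.* An operator with kernel $\mathbb RH$ satisfies NSP$(k)$. Also $g(t)\ge(t\,t_s(H)-\|X_0\|_*)/\rho^*(P)\to\infty$. If $g(t')>g(t'')$ for some $0\le t'<t''$, then $g$ attains its minimum over $[t',\infty)$ at an interior point. This is a local minimizer of (3) other than $X_0$, a contradiction.

For (A.1), put $X_0=X-H$. At differentiability points $Y$ near $X$ we have $\Delta_k(Y-X_0)>0$, so $\langle\nabla P(Y),Y-X_0\rangle\ge0$. Take limits and convex combinations. ∎

We may assume $\rho^*(P)<\infty$. We construct a curve along which $P$ cannot decrease, while $t_s$ shrinks by the required factor.

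Fix $\varepsilon\in(0,1)$ and an integer $J\ge2$. All limits are taken as $s/d\to\infty$, uniformly in $d$, $N$ and $P$. Put $q=N-s$. Since $N\ge s^3/d^2$, both $s/q$ and $s^2/(dq)$ tend to zero.

**Step 1: subgradient inequalities.** Consider matrices
$$X=\operatorname{diag}(\alpha_1,\dots,\alpha_s,\delta,\dots,\delta),\qquad\alpha_i\ge\tau>0,\qquad\mu:=q\delta=2d(1+\varepsilon)\tau. \tag{A.2}$$
For large $s/d$ we have $\delta<\tau$, $k\le2s$, $q>2k$ and $(q-s)\delta>2d\tau$. In particular, $t_s(X)=\mu$. Let $\Xi\in\partial P(X)$. Write $\xi_i=\Xi_{ii}$ for $i\le s$, and let $\bar\xi$ be the mean of the last $q$ diagonal entries of $\Xi$.

First take $H$ diagonal, with $\delta$ in the last $q$ positions, $h$ in one position $i\le s$, and zeros elsewhere. Then $\operatorname{rank}(X-H)\le s$ and $\Delta_k(H)\ge(q-2k)\delta-|h|$. By (A.1), $h\xi_i+q\delta\bar\xi\ge0$ for $|h|<(q-2k)\delta$. Therefore
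$$|\xi_i|\le\lambda:=\frac{q\bar\xi}{q-2k},\qquad0\le\lambda-\bar\xi=\frac{2k\lambda}q. \tag{A.3}$$

Next pair each $i\le s$ with a distinct index among the last $q$. On this pair let $H$ have the block
$$\begin{pmatrix}h_i&b_i\\b_i&-h_i\end{pmatrix},\qquad h_i=\frac{\tau^2-\alpha_i\delta}{\alpha_i-\delta}\in(-\delta,\tau],\qquad b_i=\pm\sqrt{\tau^2-h_i^2}.$$
On the remaining $q-s$ coordinates let $H=\delta I$. Each $2\times2$ block of $X-H$ has determinant $\alpha_i\delta+h_i(\alpha_i-\delta)-\tau^2=0$, so $\operatorname{rank}(X-H)\le s$. The singular values of $H$ are $\tau$, with multiplicity $2s$, and $\delta$. Thus $\Delta_k(H)=(q-s)\delta-2d\tau>0$.

Averaging (A.1) over all pairings and signs gives
$$\sum_ih_i(\bar\xi-\xi_i)\le(q-s)\delta\bar\xi\le\lambda\mu.$$
In addition,
$$0\le\frac{\tau^2}{\alpha_i}-h_i=\delta\,\frac{\alpha_i^2-\tau^2}{\alpha_i(\alpha_i-\delta)}\le2\delta.$$
Combining these bounds with (A.3), we find for large $s/d$ that
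$$\sum_{i\le s}(\lambda-\xi_i)\frac{\tau^2}{\alpha_i}\le\lambda\Big(\mu+\frac{2ks\tau}q+4s\delta\Big)\le(1+\varepsilon)\lambda\mu. \tag{A.4}$$

**Step 2: curves on which $P$ is nondecreasing.** Let $\gamma>0$. Suppose that a Lipschitz curve $X(v)$ of the form (A.2) satisfies, almost everywhere,
$$\tau'=-\tau,\qquad\alpha_i'\le\frac{\tau^2}{\gamma\alpha_i},\qquad\sum_i\alpha_i'\ge\mu+\frac{(1+\varepsilon)\mu}\gamma. \tag{A.5}$$
By (A.3) and (A.4), every $\Xi\in\partial P(X)$ satisfies
$$\langle\Xi,X'\rangle=\sum_i\xi_i\alpha_i'-\bar\xi\mu\ge\lambda\Big(\sum_i\alpha_i'-\mu\Big)-\sum_i(\lambda-\xi_i)\alpha_i'\ge0.$$
So $P$ is nondecreasing along the curve. If a concatenation of such curves has total duration $V$ and starts with $\mu=\mu_0$, then
$$\mu_0/\rho^*(P)\le P(X(0))\le P(X(V))\le\mu_0e^{-V}.$$
Hence $\log\rho^*(P)\ge V$.

**Step 3: construction of the curve.** Start with all $\alpha_i=\tau=1$, and let $\tau=e^{-v}$. At any time, each index is in one of three states:

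- *waiting*, with $\alpha_i=\tau$;
- *active*, with $\alpha_i'=\tau^2/(\gamma\alpha_i)$;
- *frozen*, with $\alpha_i'=0$.

All three preserve $\alpha_i\ge\tau$ and satisfy the second condition of (A.5).

Put $p=\lfloor s/J\rfloor$ and $r=\lceil\varepsilon p\rceil$. Initially $Jp$ indices are waiting and the rest are frozen. We run stages $\ell=J,J-1,\dots,1$. Stage $\ell$ starts with $m=\ell p$ waiting indices and uses
$$\gamma=\frac{2d}m,\qquad\kappa=\frac\pi{4(1+\varepsilon)^2\sqrt{2dm}}.$$
Activate $r$ waiting indices at the start of the stage, and one more after each interval of length $\kappa$. After time $(p-r)\kappa$, exactly $p$ indices have been activated. Freeze them and end the stage.

It remains to check the last condition of (A.5). An index that has been active for time $z$ has
$$\alpha_i^2=\tau^2e^{2z}+\frac{\tau^2(e^{2z}-1)}\gamma.$$
Its speed is therefore $\tau\gamma^{-1/2}\varphi(z)$, where $\varphi(z)=((1+\gamma)e^{2z}-1)^{-1/2}$ is decreasing. For $1\le l\le r$, the $l$-th most recently activated index has been active for time at most $l\kappa$. So the total speed of the active indices is at least
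$$\frac\tau{\sqrt\gamma}\sum_{l=1}^r\varphi(l\kappa)\ge\frac\tau{\kappa\sqrt\gamma}\int_\kappa^{r\kappa}\varphi(z)\,dz.$$
In each of the $J$ stages, $\gamma\to0$, $\kappa\to0$ and $r\kappa\to\infty$. By dominated convergence, the integral tends to
$$\int_0^\infty\frac{dz}{\sqrt{e^{2z}-1}}=\frac\pi2.$$
The total active speed is thus at least $(2(1+\varepsilon)^2-o(1))m\tau$.

The waiting indices contribute at least $-m\tau$ to $\sum_i\alpha_i'$. Since $\mu=(1+\varepsilon)\gamma m\tau$, it is enough for the active speed to be at least
$$m\tau+\mu+\frac{(1+\varepsilon)\mu}\gamma=\big(1+(1+\varepsilon)^2+o(1)\big)m\tau.$$
This holds for large $s/d$, because $(1+\varepsilon)^2>1$.

**Step 4: total duration.** Using $\sum_{\ell\le J}\ell^{-1/2}\ge2(\sqrt J-1)$, we obtain
$$V=\sum_{\ell=1}^J\frac{(p-r)\pi}{4(1+\varepsilon)^2\sqrt{2d\ell p}}\ge\left(\frac{(1-\varepsilon)(1-J^{-1/2})}{(1+\varepsilon)^2}-o(1)\right)\frac\pi{\sqrt8}\sqrt{\frac sd}.$$
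Taking $\varepsilon$ small and $J$ large proves the theorem. ∎

## Appendix B. Proof of Theorem 2

The arctangent has been used as a rank surrogate at a fixed scale [20]. Here we modify it near zero, apply it to the first $s$ singular values only, and optimize over the scale.

**Step 1: construction.** Put
$$\omega(u)=\min\Big\{1,\frac{1+\varepsilon^2}{1+u^2}\Big\},\qquad f(u)=\int_u^\infty\omega,\qquad f_0=f(0)\le(1+\varepsilon^2)\frac\pi2,\qquad K=\frac3\varepsilon.$$
The function $f$ is positive, decreasing and convex on $[0,\infty)$. For $u>\varepsilon$ we have $f(u)=(1+\varepsilon^2)\operatorname{arccot}u$ and $(u+1/u)\operatorname{arccot}u\le1+\pi/(2\varepsilon)\le K$. Hence
$$\frac{1-\omega(u)}u\le u\,\omega(u),\qquad f(u)\le Ku\,\omega(u)\qquad(u>\varepsilon). \tag{B.1}$$
Let $\chi(z)=Kz+f_0z^2/(8d)$ for $z\ge0$. Define $a(y)=4d$ for $y\le\chi(4d)$ and $a(y)=\chi^{-1}(y)$ otherwise. Set
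$$G(y)=4d\exp\Big(-\int_{-4d}^y\frac{dv}{a(v)}\Big),\qquad y_\theta(X)=\sum_{i\le s}f\Big(\frac{\sigma_i(X)}\theta\Big)-\frac{t_s(X)}\theta.$$
The penalty is
$$P(X)=\inf_{\theta>0}\ \theta\,G(y_\theta(X)).$$
If $t_s(X)=0$, letting $\theta\to0$ gives $P(X)=0$. Otherwise, the choice $\theta=t_s(X)/(4d)$ gives $P(X)\le t_s(X)$.

**Step 2: $P$ has the form (11).** Let $t_s(X)>0$. Since $y_\theta\le sf_0-t_s(X)/\theta$ and $G$ grows exponentially as $y\to-\infty$, the function $\theta G(y_\theta)$ tends to infinity at both ends of $(0,\infty)$. Choose a minimizer $\theta$, and write $y=y_\theta(X)$ and $u=\sigma(X)/\theta$.

Define a weight by $w_i=\omega(u_i)$ for $i\le s$ and $w_i=1$ for $i>s$. Since $\theta\,\partial_\theta y_\theta=\langle w,u\rangle$ and $G'=-G/a$, optimality of $\theta$ gives
$$\langle w,u\rangle=a(y). \tag{B.2}$$
It follows that $y\ge-\sum_{i>s}u_i\ge-a(y)$. As $a=4d$ on the negative axis, we get $-4d\le y\le sf_0$. Therefore
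$$\lambda:=\frac{G(y)}{a(y)}\in[\eta,1],\qquad\text{where }\ \eta:=\frac{G(sf_0)}{a(sf_0)}.$$
By (B.2),
$$P(X)=\lambda\langle w,\sigma(X)\rangle\ge\eta\,t_s(X).$$

For any $Y$ with $t_s(Y)>0$, put $\theta'=\langle w,\sigma(Y)\rangle/a(y)$. Convexity of $f$ and (B.2) give
$$y_{\theta'}(Y)\ge y-\langle w,\sigma(Y)/\theta'-u\rangle=y.$$
Thus $P(Y)\le\theta'G(y)=\lambda\langle w,\sigma(Y)\rangle$. The bound $P(Y)\le\lambda\langle w,\sigma(Y)\rangle$ also holds when $t_s(Y)=0$.

So $P$ has the form (11), where $\mathcal W$ consists of all these weights $\lambda w$ together with the weight of $t_s$. It is normalized, has Property 1, and satisfies $\rho^*(P)\le1/\eta$.

**Step 3: verification of (12).** Let $j$ be the number of $i\le s$ with $u_i>\varepsilon$, so that $w_i=1$ for $i>j$. Put $B=\sum_{i\le j}w_iu_i$ and $C=\sum_{i>j}u_i$. By (B.2), $B+C=a$, where $a=a(y)$. By (B.1), the left side of (12) is at most $BC\le a^2/4$.

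If $a=4d$, then $a^2/4=4d^2\le2dm_j$. Otherwise, (B.1) gives
$$Ka+\frac{f_0a^2}{8d}=y\le KB+(s-j)f_0.$$
Since $B\le a$, we obtain $a^2/4\le2d(s-j)\le2dm_j$. Proposition 2 now gives the claim about stationary points.

**Step 4: size of $\eta$.** Write $a(sf_0)=4d\zeta$. The definition of $a$ and the assumption $s\ge2d$ give $1\le\zeta\le\sqrt{s/(2d)}$ and $sf_0\le\chi(4d\zeta)$. Hence
$$\begin{aligned}\log\frac1\eta&\le\log\zeta+\frac{4d+\chi(4d)}{4d}+\int_{4d}^{4d\zeta}\frac{\chi'(z)}z\,dz\\&=(K+1)(1+\log\zeta)+f_0\big(\zeta-\tfrac12\big).\end{aligned}$$
This implies (6). ∎

## Appendix C. Proof of Proposition 3

The penalty has the form (11), and $c_0t_s\le P_c\le t_s$. So it is normalized and has Property 1. Moreover,
$$\log\rho^*(P_c)\le\log\frac1{c_0}\le\sum_{m=2d}^{s+2d-1}\Big(\frac1{\sqrt{2dm}}+\frac2m\Big)\le\sqrt{\frac{2s}d}+2\log\Big(1+\frac sd\Big).$$

It remains to verify (12). Let $X$ have positive singular values, let $j$ attain the minimum in (14), and write $p=P_c(X)$. The corresponding weight is $c_jw$, with $w_i=0$ for $i\le j$ and $w_i=1$ for $i>j$. Put $T_i=1/c_i$ and $b_i=T_{i-1}-T_i=\kappa_iT_i$.

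Since $t_l(X)\ge pT_l$, with equality at $l=j$,
$$\sum_{i=l+1}^j(\sigma_i-pb_i)\ge0\qquad(0\le l<j).$$
The numbers $\sigma_i^{-2}$ are nondecreasing, so summation by parts gives $\sum_{i\le j}(\sigma_i-pb_i)/\sigma_i^2\ge0$. By convexity, $1/(pb_i)\ge1/\sigma_i+(\sigma_i-pb_i)/\sigma_i^2$. Therefore
$$t_j(X)\sum_{i\le j}\frac1{\sigma_i}\le T_j\sum_{i\le j}\frac1{b_i}. \tag{C.1}$$
Our choice of $\kappa_i$ gives
$$2d\kappa_i(m_i\kappa_i-1)=\kappa_i\sqrt{2dm_i}+2d\kappa_i\ge1+\kappa_i.$$
Since $m_{i-1}=m_i+1$, this is equivalent to
$$\frac1{b_i}\le2d\Big(\frac{m_i}{T_i}-\frac{m_{i-1}}{T_{i-1}}\Big).$$
Summing over $i\le j$ shows that the right side of (C.1) is at most $2dm_j$. Proposition 2 applies with $\eta=c_0$. ∎

## Appendix D. Proof of Theorem 4

**Lower bound.** Let $P$ be normalized and $k$-benign with $\rho^*(P)<\infty$. Lemma 2 holds for vectors with the same proof. Let $h$ consist of $2k$ ones, one entry $\varepsilon\in(0,1)$, and zeros, so that $\Delta_k(h)=\varepsilon$. Let $x_0$ equal $-1$ on the first $s$ coordinates and zero elsewhere. Then
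$$\frac{s+2d}{2\rho^*(P)}\le P(x_0+h/2)\le P(x_0+h)\le t_s(x_0+h)=2d+\varepsilon.$$
Let $\varepsilon\to0$.

**Upper bound.** Take (14) with $\kappa_j=1/m_j+1/m_0$. As before, $P_c$ is normalized and has Property 1, and
$$\rho^*(P_c)\le\frac1{c_0}\le\Big(1+\frac1{m_0}\Big)^s\prod_{j=1}^s\Big(1+\frac1{m_j}\Big)\le e\,\frac{s+2d}{2d}.$$

We prove (13) with $\eta=c_0$. It suffices to consider a differentiability point $x=x_0+h$ whose entries have distinct nonzero moduli, with $\Delta_k(h)>0$. Let $j$ attain the minimum in (14), and let $T$ index the $j$ largest moduli of $x$. Choose $S\supseteq\operatorname{supp}x_0$ with $|S|=s$. Put $\tau=\sigma_k(h)$ and $\mu=\|x_{(S\cup T)^c}\|_1\le t_j(x)$.

The gradient is $c_j\operatorname{sign}(x_i)$ off $T$ and zero on $T$, and $h=x$ off $S$. Hence
$$\langle\nabla P_c(x),h\rangle\ge c_j(\mu-\|h_S\|_1).$$
If $|x_i|\ge2\tau$ for all $i\in T$, then $\psi_\tau(|h_i|)\le0$ on $T\setminus S$. By (7),
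$$\Delta_k(h)\le(2s\tau-\|h_S\|_1)+\mu-2k\tau\le\mu-\|h_S\|_1,$$
which gives (13).

Otherwise $j\ge1$ and $\sigma_j(x)=u\tau$ with $u<2$. By (7),
$$2k\tau<\Psi_\tau(h)\le s\tau+j\tau\min\{1,2-u\}+\mu,$$
so $\mu/\tau>m_j+j(u-1)_+$. On the other hand, $c_{j-1}t_{j-1}(x)\ge c_jt_j(x)$ gives $u\tau\ge\kappa_jt_j(x)\ge\kappa_j\mu$. Thus
$$\frac\mu\tau\le\frac u{\kappa_j}\le u\min\Big\{m_j,\frac{m_0}2\Big\}\le m_j+j(u-1)_+.$$
The last inequality holds at $u=0,1,2$, and hence on $[0,2]$ by piecewise linearity. This contradiction excludes the second case. ∎

## References

[1] Y. Sun, X. Tan, X. Li, L. Lei, G. Kuang. Sparse optimization problem with $s$-difference regularization. arXiv preprint, May 2019.

[2] J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. Mathematical Programming, 169, 2018.

[3] D. Bertsimas, M. S. Copenhaver, R. Mazumder. The trimmed lasso: sparsity and robustness. arXiv preprint, 2017.

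[4] Y. Hu, D. Zhang, J. Ye, X. Li, X. He. Fast and accurate matrix completion via truncated nuclear norm regularization. IEEE Trans. Pattern Anal. Mach. Intell., 35, 2013.

[5] S. Bi, S. Pan. Error bounds for rank constrained optimization problems and applications. arXiv:1603.07070.

[6] Y. Qian, S. Pan, Y. Liu. Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373.

[7] Z. Lu, X. Li. Sparse recovery via partial regularization: models, theory and algorithms. arXiv:1511.07293.

[8] W. Chen, P. Li. Truncated sparse approximation property and truncated $q$-norm minimization. arXiv:1806.10788.

[9] T. Amir, R. Basri, B. Nadler. The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. SIAM J. Math. Data Sci., 2021. arXiv:2005.09021.

[10] J. Yun, P. Zheng, E. Yang, A. Lozano, A. Aravkin. Trimming the $\ell_1$ regularizer: statistical analysis, optimization, and applications to deep learning. ICML, 2019.

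[11] M. Carlsson, D. Gerosa, C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.

[12] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[13] Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[14] Y. Zhang, M. J. Wainwright, M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

[15] S. Oymak, K. Mohan, M. Fazel, B. Hassibi. A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178.

[16] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 11, 1960.

[17] F. H. Clarke. Optimization and Nonsmooth Analysis. Wiley, 1983, Chapter 2.

[18] M. E. Davies, R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory, 55, 2009.

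[19] T.-H. Oh, Y.-W. Tai, J.-C. Bazin, H. Kim, I. S. Kweon. Partial sum minimization of singular values in robust PCA: algorithm and applications. IEEE Trans. Pattern Anal. Mach. Intell., 38, 2016.

[20] Z. Kang, C. Peng, Q. Cheng. Robust subspace clustering via tighter rank approximation. CIKM, 2015.
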